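# Tree augmentation to within one of the optimal degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to raise the edge-connectivity of a network by adding candidate links, when each vertex $v$ can accept only $b(v)$ new links. Given a connected graph, our algorithm runs in polynomial time and has two possible outcomes. It either makes the graph two-edge-connected using at most $b(v)+1$ links at every vertex, or correctly reports that no solution meets the bounds $b$. The additive one cannot be removed unless P = NP. The same guarantee holds for covering any laminar family of cuts, and hence for raising edge-connectivity from $k$ to $k+1$ when $k$ is odd. For even $k\ge 2$ we obtain an additive two.

These results rest on an exact polynomial-time algorithm for laminar instances in which no link crosses two disjoint sets. As an application, we find a two-edge-connected spanning subgraph of degree at most one more than optimal, provided that the edges lying in two-edge cuts form a spanning subgraph with a bounded number of components.

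## 1 Introduction

A network that must survive a link failure is often obtained by reinforcing one that already exists. If each site has only a few unused ports, the obstacle is the number of new links that must end at a single site. For trees, such degree limits are well understood. Fürer and Raghavachari [8] find a spanning or Steiner tree whose degree exceeds the optimum by at most one, and this is best possible unless P = NP.

Klein, Krishnan, Raghavachari and Ravi [12] took the first steps toward extending this theory to networks that tolerate failures. For two-edge-connected spanning subgraphs they obtained degree $(1+\epsilon)\Delta^*+O(\log_{1+\epsilon}n)$ in quasipolynomial time, where $\Delta^*$ is the optimal degree. They also proposed reaching higher connectivity by successive augmentations. Later work brought the error down to a constant. To our knowledge, however, the optimal error of one has not been attained for either building or augmenting such a network from a given set of candidate links.

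We attain it for the basic augmentation problem. In each of the following problems, we are given a set of candidate links and a bound $b(v)$ on the number of links that may be chosen at each vertex $v$.

- *Tree augmentation.* Make a given tree, or any given connected graph, two-edge-connected.
- *Laminar covering.* Choose a link across every cut of a given laminar family.
- *Connectivity augmentation.* Make a given $k$-edge-connected graph $(k+1)$-edge-connected, where $k\geq 1$.

Whenever the bounds can be met, we find in polynomial time a solution with at most $b(v)+1$ links at every vertex. This holds for the first two problems, and for the third when $k$ is odd. For even $k$ the guarantee is $b(v)+2$. Meeting the bounds exactly is NP-hard for all three problems, so the results with error one are optimal. The best guarantee that we can obtain from earlier work is $\min\{b(v)+3,\ 2b(v)+2\}$.

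The method uses neither local search nor rounding. We spend the extra unit of degree at the outset, on a matching that does not depend on the bounds. The matching is chosen so that the remaining problem can be solved *exactly*, although the linear relaxation of that problem is not exact.

We do not settle the minimum-degree two-edge-connected spanning subgraph problem of [12] in general. For that problem we obtain $\Delta^*+1$ in polynomial time only when the edges lying in two-edge cuts form a spanning subgraph with a bounded number of components.

Section 2 surveys earlier results. Section 3 gives the exact algorithm. Section 4 derives the guarantee for laminar families and tree augmentation, and shows that it is optimal. Section 5 treats higher connectivity.

## 2 Previous Work

**Low-degree trees:** The algorithm of Fürer and Raghavachari [8] is a local search. Singh and Lau [19] showed by iterative relaxation that, for spanning trees, an error of one can be combined with optimal cost. Bhattacharya, Farokhnejad, Saranurak and Wang [1] recently gave a much faster algorithm with error one for minimum-degree spanning trees.

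**Low-degree networks of higher connectivity:** After [12], Feder, Motwani and Zhu [5] gave a logarithmic approximation for $k$-connected spanning subgraphs with $k$ fixed. For general edge-connectivity requirements, Lau, Naor, Salavatipour and Singh [14] obtained degree $2b(v)+3$, and Louis and Vishnoi [17] obtained $2b(v)+2$. Lau and Singh [15] gave additive guarantees, among them $b(v)+3$ for Steiner forests. Lau and Zhou [16] proved the bound $\min\{b(v)+3r_{\max},\ 2b(v)+2\}$, where $r_{\max}$ is the largest requirement.

Applied to the 0/1 requirement of an augmentation problem, these analyses give the bound quoted in the introduction. They also approximate the cost within a factor of two, whereas we give no cost guarantee. Kumar and Swamy [13] obtain degree error two for $k$-edge-connected subgraphs, at the price of a constant loss in connectivity.

**Connectivity augmentation:** If any pair of vertices may be linked any number of times, Frank [6] solves degree-constrained augmentation exactly. With a restricted set of links, the minimum-cost problem goes back to Frederickson and JáJá [7].

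We borrow two ideas from the literature on that problem. The first is that tree augmentation becomes tractable when every link joins a vertex to an ancestor [2, 11]; our one-sided instances are of this kind. The second is to begin with a matching of links [4]. The greedy matchings we use are stable in the sense of Gale and Shapley [9]. The new ingredients are the exact algorithm under degree bounds at *both* ends of every link, and the reduction to it by a single matching.

## 3 The Degree-bounded Covering Problem

This section sets up a covering problem that includes all of our applications, and solves a special case of it exactly.

### 3.1 Formulation

Let $V$ be a set of $n$ vertices, and let $E$ be a set of $m$ *links*, each joining two distinct vertices. Parallel links are allowed. Each vertex $v$ has an integer bound $b(v)\ge 0$. For $F\subseteq E$, let $\deg_F(v)$ be the number of links of $F$ at $v$.

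A link *crosses* a set $S\subseteq V$ if exactly one of its ends lies in $S$. We write $\Gamma(S)$ for the set of links crossing $S$, and $E(S)$ for the set of links with both ends in $S$.

Let $\mathcal L$ be a family of nonempty proper subsets of $V$, which we call *members*. A set $F$ of links *covers* $\mathcal L$ if every member is crossed by a link of $F$. It is a *$b$-cover* if, in addition, $\deg_F(v)\le b(v)$ for all $v$. The $b$-covers are the solutions of

$$
\begin{array}{rcll}
x(\Gamma(S))&\ge&1&\forall\,S\in\mathcal L\\
x(\Gamma(\{v\}))&\le&b(v)&\forall\,v\in V\\
x_e&\in&\{0,1\}&\forall\,e\in E.
\end{array}
\qquad\text{(IP)}
$$

The family is *laminar* if any two members are disjoint or nested. A laminar family has fewer than $2n$ members.

**Definition 3.1** *A family is* one-sided *if no link crosses two disjoint members.*

**Theorem 3.2** *If $\mathcal L$ is laminar and one-sided, then in $O(n^3(m+n))$ time one can find a $b$-cover or determine that none exists.*

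Throughout the rest of this section, $\mathcal L$ is laminar and one-sided.

### 3.2 Preliminaries: Closed sets, ports and assignments

Let $S\in\mathcal L\cup\{V\}$. Let $w$ be either a vertex of $S$ or a dummy symbol $*$ that belongs to no set. Define
$$\mathcal L(S,w)=\{T\in\mathcal L: T\subsetneq S,\ w\notin T\}.$$
Let $b_w$ be obtained from $b$ by lowering the bound of $w$ by one, with $b_*=b$.

**Definition 3.3** *An* $(S,w)$-solution *is a set $F\subseteq E(S)$ that covers $\mathcal L(S,w)$ and satisfies $\deg_F(v)\le b_w(v)$ for all $v\in S$. The set $S$ is* closed *if an $(S,*)$-solution exists. A vertex $w$ of a closed member $S$ is a* port *of $S$ if an $(S,w)$-solution exists.*

Thus a $b$-cover exists if and only if $V$ is closed.

A link *serves* a closed member $K$ if it crosses $K$ and its end in $K$ is a port of $K$. Its other end is its *tail*. One such link is all that $K$ needs from the outside.

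**Proposition 3.4** *Let $e$ serve $K$ at the port $w$, and let $F$ be a $(K,w)$-solution. Then $F+e$ crosses $K$ and every member inside $K$, and it obeys the bounds $b$ on $K$.*

**Proof:** Those of the members in question that contain $w$ are crossed by $e$, and the others are crossed by $F$. The set $F$ leaves one unit of degree free at $w$. □

**Definition 3.5** *The* clients *of $(S,w)$ are the inclusion-maximal sets among the closed members of $\mathcal L(S,w)$. An* assignment *for $(S,w)$ chooses, for each client $K$, a link $e_K\in E(S)$ that serves $K$, so that each $v\in S$ is the tail of at most $b_w(v)$ chosen links.*

The clients are pairwise disjoint, by laminarity. One-sidedness then has two consequences: the tail of a chosen link lies in no client, and distinct clients receive distinct links. If $b(w)=0$, then $(S,w)$ has neither a solution nor an assignment.

### 3.3 The algorithm and its analysis

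#### 3.3.1 Overview

We show that $(S,w)$ has a solution exactly when it has an assignment. Once the closed members inside $S$ and their ports are known, finding an assignment is a bipartite matching problem. The algorithm can therefore work upward through the family.

The difficulty is that a $b$-cover may use many links across a client, and those links may help the interior of the client jointly. An assignment allows only one link. Lemma 3.8 shows that one of the many links already suffices on its own.

#### 3.3.2 The algorithm

**Algorithm EXACT$(\mathcal L,b)$**

1. Take the sets $S\in\mathcal L\cup\{V\}$ in order of nondecreasing size, and perform Steps 2 and 3 for each.
2. Look for an assignment for $(S,*)$. If there is one, mark $S$ as closed and record the $(S,*)$-solution given by Lemma 3.6.
3. If $S$ is a closed member, then for each $w\in S$ look for an assignment for $(S,w)$. If there is one, mark $w$ as a port of $S$ and record the $(S,w)$-solution given by Lemma 3.6.
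4. If $V$ is closed, return its solution. Otherwise report that no $b$-cover exists.

#### 3.3.3 Correctness

**Lemma 3.6** *Suppose that $(S,w)$ has an assignment. For each client $K$, let $w_K$ be the end of $e_K$ in $K$, and let $F_K$ be a $(K,w_K)$-solution. Then $F=\bigcup_K(F_K+e_K)$ is an $(S,w)$-solution.*

**Proof:** Clearly $F\subseteq E(S)$. A vertex of a client $K$ meets only links of $F_K+e_K$, because tails lie in no client. It is different from $w$, and it obeys its bound by Proposition 3.4. Any other vertex meets $F$ only as a tail, and obeys $b_w$ by the definition of an assignment.

Suppose that some member of $\mathcal L(S,w)$ is not crossed by $F$, and let $T$ be a minimal one. Every member properly inside $T$ also belongs to $\mathcal L(S,w)$, so it is crossed by a link of $F$. That link has an end in $T$ and does not cross $T$, so it lies in $E(T)$. Hence $F\cap E(T)$ is a $(T,*)$-solution, and $T$ is closed.

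It follows that $T$ is contained in a client. Proposition 3.4 now shows that $F$ crosses $T$, a contradiction. □

The next lemma says that ports are inherited by larger closed sets.

**Lemma 3.7** *Let $K'\subsetneq K$ be closed members. Every port of $K'$ is a port of $K$.*

**Proof:** Let $w$ be a port of $K'$. Start with a $(K,*)$-solution, delete all its links that have an end in $K'$, and add a $(K',w)$-solution. The resulting set lies in $E(K)$ and obeys $b_w$.

Consider $T\in\mathcal L(K,w)$. Since $w\in K'\setminus T$, the set $T$ is either properly inside $K'$ or disjoint from it. In the first case, $T$ is crossed by the $(K',w)$-solution. In the second case, $T$ was crossed by a link of the $(K,*)$-solution. That link was not deleted, since otherwise it would cross the two disjoint members $T$ and $K'$.

We have therefore built a $(K,w)$-solution. □

**Lemma 3.8** *Let $K$ be a closed member. Suppose that $F\subseteq E$ crosses $K$ and every member inside $K$, and obeys the bounds $b$ on $K$. Then some link of $F$ serves $K$.*

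**Proof:** We use induction on $|K|$. Pick a link $e\in F$ that crosses $K$, and let $w$ be its end in $K$. Every client $K'$ of $(K,w)$ is a smaller closed member for which $F$ satisfies the hypothesis. So $F$ contains a link $e_{K'}$ that serves $K'$.

Suppose that one of these links $e_{K'}$ crosses $K$. Its end in $K$ is a port of $K'$, and hence a port of $K$ by Lemma 3.7. That link serves $K$.

Otherwise, all the links $e_{K'}$ lie in $E(K)$. They are distinct links of $F-e$, and $F-e$ obeys $b_w$ on $K$. So they form an assignment for $(K,w)$; this includes the case in which there are no clients. By Lemma 3.6, $w$ is a port of $K$, and $e$ serves $K$. □

**Corollary 3.9** *An $(S,w)$-solution exists if and only if $(S,w)$ has an assignment.*

**Proof:** One direction is Lemma 3.6. For the other, let $F$ be an $(S,w)$-solution. Each client belongs to $\mathcal L(S,w)$, and so does every member inside it. By Lemma 3.8, each client is served by a link of $F$. These links are distinct, lie in $E(S)$, and obey $b_w$, so they form an assignment. □

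By Corollary 3.9 and induction on $|S|$, the algorithm marks exactly the closed sets and their ports. Its answer in Step 4 is therefore correct.

#### 3.3.4 Running time

There are $O(n^2)$ pairs $(S,w)$. For each pair, we match at most $n$ clients to tails with capacities $b_w$. Every link is a candidate for at most one client, so the bipartite graph has at most $m$ edges. Augmenting paths solve this matching problem in $O(n(m+n))$ time.

A recorded solution has at most one link per member, so it can be assembled within the same time. This completes the proof of Theorem 3.2.

### 3.4 The linear relaxation

Theorem 3.2 cannot be obtained by solving the relaxation of (IP). Take vertices $r,r',p_1,q_1,p_2,q_2$, all with bound one. For $i=1,2$, take the members $\{q_i\}$ and $\{p_i,q_i\}$, and the links $p_iq_i$, $q_ir$ and $p_ir'$. This family is laminar and one-sided, and setting every variable to $1/2$ satisfies the relaxation.

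An integral solution must omit $q_ir$ for some $i$. It then needs both $p_iq_i$ and $p_ir'$, which violates the bound at $p_i$. So no $b$-cover exists.

## 4 Minimum-Degree Tree Augmentation

We now drop the assumption that the family is one-sided.

**Theorem 4.1** *There is a polynomial-time algorithm that, given a laminar family $\mathcal L$, links $E$ and bounds $b$, either returns a cover $F$ with $\deg_F(v)\le b(v)+1$ for every $v$, or correctly reports that no $b$-cover exists.*

### 4.1 The algorithm

For a link $e$, let $\ell(e)$ be the smallest set of $\mathcal L\cup\{V\}$ that contains both ends of $e$.

**Algorithm LAMINAR$(\mathcal L,b)$**

1. Start with $M=\emptyset$, and scan the links in order of nonincreasing $|\ell(e)|$. Add a link to $M$ if it shares no end with a link already in $M$.
2. Let $\mathcal L'$ consist of the members of $\mathcal L$ that no link of $M$ crosses.
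3. Run EXACT$(\mathcal L',b)$ with the full link set $E$. If it returns $F'$, return $F'\cup M$. Otherwise report that no $b$-cover exists.

### 4.2 Performance guarantee

**Lemma 4.2** *The family $\mathcal L'$ is one-sided.*

**Proof:** Suppose that a link $e=uv$ crosses disjoint members $S,T\in\mathcal L'$, with $u\in S$ and $v\in T$. Then $e\notin M$. So $e$ shares an end with a link $f\in M$ that was scanned earlier, and $|\ell(f)|\ge|\ell(e)|$. By symmetry, assume that the shared end is $u$.

Since $f$ does not cross $S$, both of its ends lie in $S$, and $\ell(f)\subseteq S$. On the other hand, $\ell(e)$ contains both $u\in S$ and $v\notin S$, so laminarity gives $S\subsetneq\ell(e)$. Thus $|\ell(f)|<|\ell(e)|$, a contradiction. □

**Proof of Theorem 4.1:** By Lemma 4.2, Theorem 3.2 applies in Step 3. Every $b$-cover of $\mathcal L$ is also a $b$-cover of $\mathcal L'$, so a negative report is correct. Otherwise, $F'$ covers $\mathcal L'$ and $M$ covers $\mathcal L\setminus\mathcal L'$. Since $F'$ obeys $b$ and $M$ is a matching, their union obeys $b+1$. □

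Now let $G_0$ be a connected graph on $V$, and fix a vertex $r$. For each bridge of $G_0$, take the side that does not contain $r$. These sets form a laminar family. The graph $G_0+F$ is two-edge-connected exactly when $F$ covers this family.

**Corollary 4.3** *Given a connected graph $G_0$, links $E$ and bounds $b$, one can in polynomial time either find $F\subseteq E$ with $G_0+F$ two-edge-connected and $\deg_F\le b+1$, or correctly report that no such set obeys $b$.*

*Consequently, if $G_0+E$ is two-edge-connected, then the maximum degree of $F$ can be minimized to within one of optimal in polynomial time. The same holds for the maximum degree of $G_0+F$.*

**Proof:** The first statement is Theorem 4.1. For the second, try increasing values of $\Delta$. To minimize the degree of $F$, use $b(v)=\Delta$. To minimize the degree of $G_0+F$, use $b(v)=\Delta-\deg_{G_0}(v)$, starting from the maximum degree of $G_0$. The first value of $\Delta$ that yields a solution is at most the optimum, and that solution has degree at most $\Delta+1$. □

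### 4.3 The additive one is necessary

**Theorem 4.4** *Given a tree $G_0$ and links $E$, it is NP-complete to decide whether some matching $F\subseteq E$ makes $G_0+F$ two-edge-connected.*

**Proof:** Membership in NP is clear. We reduce from three-dimensional matching [10]. An instance consists of disjoint sets $A,B,C$ of equal size and a set of triples in $A\times B\times C$. The question is whether some of the triples partition $A\cup B\cup C$. We may assume that each $c\in C$ lies in $d(c)\ge1$ triples.

Create a vertex for each element of $A\cup B$. For each $c\in C$, create $d(c)-1$ further vertices, called the *tokens* of $c$. Lay all these vertices on a path with two new end vertices $s$ and $t$. For each triple $\tau$, add vertices $z_\tau,p_\tau,q_\tau$ and edges $sz_\tau$, $z_\tau p_\tau$ and $z_\tau q_\tau$. This is the tree $G_0$.

The links are $st$ and, for each triple $\tau=(a,a',c)$, the following:

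- the three links $p_\tau q_\tau$, $p_\tau a$ and $q_\tau a'$;
- a link from $z_\tau$ to each token of $c$.

Suppose that some triples form a partition. For each of them, choose $p_\tau a$ and $q_\tau a'$. For every other triple, choose $p_\tau q_\tau$ and a link from $z_\tau$ to a token, using distinct tokens for distinct triples. Finally, choose $st$. The chosen links form a matching, and every edge of the tree now lies on a cycle.

Conversely, suppose that a matching $F$ makes the tree two-edge-connected. The leaves $p_\tau$ and $q_\tau$ each need a link. So either $p_\tau q_\tau\in F$, or both $p_\tau a$ and $q_\tau a'$ are in $F$. Call $\tau$ *selected* in the second case.

If $\tau$ is not selected, then $\{z_\tau,p_\tau,q_\tau\}$ can only be crossed by a link from $z_\tau$ to a token. Since $c$ has only $d(c)-1$ tokens, every $c\in C$ lies in a selected triple. Selected triples share no element of $A\cup B$, because $F$ is a matching. Taking one selected triple for each $c$ gives a partition. □

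Replacing every edge of this tree by $k$ parallel edges shows that, for each $k\ge1$, it is also NP-hard to raise the edge-connectivity of a multigraph from $k$ to $k+1$ within given bounds.

### 4.4 Two-edge-connected spanning subgraphs

Let $G$ be a two-edge-connected graph with $m$ edges. Let $\Delta^*$ be the least possible maximum degree of a two-edge-connected spanning subgraph of $G$. Let $Z$ be the set of edges that lie in a cut of size two.

**Corollary 4.5** *If the spanning subgraph $(V,Z)$ has $c$ components, then a two-edge-connected spanning subgraph of degree at most $\Delta^*+1$ can be found in time $m^{c-1}(n+m)^{O(1)}$.*

**Proof:** An optimal subgraph contains $Z$. It also contains a set $Y$ of $c-1$ further edges such that $(V,Z\cup Y)$ is connected. Try every set $Y$ of $c-1$ edges with this property. For each, apply Corollary 4.3 to $G_0=(V,Z\cup Y)$, with the remaining edges of $G$ as links and the degree of $G_0+F$ as the objective. Return the best result. □

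## 5 Raising higher edge-connectivity by one

**Theorem 5.1** *Let $G_0$ be a $k$-edge-connected multigraph, with $k\ge1$. Put $\alpha=1$ if $k$ is odd and $\alpha=2$ if $k$ is even. Given links $E$ and bounds $b$, one can in polynomial time either find $F\subseteq E$ with $G_0+F$ being $(k+1)$-edge-connected and $\deg_F\le b+\alpha$, or correctly report that no such set obeys $b$.*

### 5.1 Definitions and Notation

Let $d(S)$ be the number of edges of $G_0$ that leave $S$. Fix a vertex $r$, and let
$$\mathcal C=\{S\subseteq V-r: d(S)=k\}.$$
Our task is to cover $\mathcal C$, and we may assume that $\mathcal C$ is nonempty. Two sets *overlap* if they intersect and neither contains the other.

We use the cactus theorem of Dinits, Karzanov and Lomonosov [3]; see [18] for algorithms. It provides a connected multigraph $H$, each of whose edges lies on exactly one cycle, and a map $\varphi:V\to V(H)$. Each side of a minimum cut of $G_0$ is the preimage under $\varphi$ of a side of a two-edge cut of $H$. There are $O(n^2)$ minimum cuts, and these cuts, $H$ and $\varphi$ can all be computed in polynomial time.

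The next two facts are standard.

**Lemma 5.2** *If $S,T\in\mathcal C$ overlap, then $S\cap T$ and $S\setminus T$ belong to $\mathcal C$, and $k$ is even.*

**Proof:** The sets $S\cap T$, $S\cup T$, $S\setminus T$ and $T\setminus S$ are nonempty and avoid $r$, so each has at least $k$ leaving edges. Each of the sums $d(S\cap T)+d(S\cup T)$ and $d(S\setminus T)+d(T\setminus S)$ is at most $d(S)+d(T)=2k$. Hence all four sets belong to $\mathcal C$.

Let $h$ be the number of edges between $S\cap T$ and $S\setminus T$. Then $2k=d(S\cap T)+d(S\setminus T)=d(S)+2h$, so $k=2h$. □

**Lemma 5.3** *In polynomial time, $V$ can be numbered $1,\dots,n$ so that every member of $\mathcal C$ is an interval.*

**Proof:** Follow an Euler tour of $H$ starting from $\varphi(r)$. Number the vertices $v$ in the order in which the tour first visits $\varphi(v)$, breaking ties arbitrarily. The tour crosses a two-edge cut exactly twice. Therefore all visits to the side not containing $\varphi(r)$ are consecutive. □

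### 5.2 Odd versus even connectivity

If $k$ is odd, then $\mathcal C$ is laminar by Lemma 5.2, and Theorem 5.1 follows from Theorem 4.1.

If $k$ is even, members may overlap. A link leaving a vertex to the left then does not cross all the members crossed by a link leaving it to the right. We handle this by reserving one unit of degree for each direction.

### 5.3 The algorithm

Number the vertices as in Lemma 5.3, and write each link as $(i,j)$ with $i<j$.

**Algorithm EVEN$(\mathcal C,b)$**

1. Start with $M=\emptyset$, and scan the links in order of nonincreasing $j-i$. Add $(i,j)$ to $M$ unless $M$ already has a link with left end $i$ or a link with right end $j$.
2. Let $\mathcal C'$ consist of the members of $\mathcal C$ that no link of $M$ crosses.
3. Let $\mathcal L$ consist of the members of $\mathcal C'$ that are not the union of two disjoint members of $\mathcal C'$.
4. Run EXACT$(\mathcal L,b)$. If it returns $F'$, return $F'\cup M$. Otherwise report that no $b$-cover exists.

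### 5.4 Analysis of the algorithm

**Lemma 5.4** *The family $\mathcal C'$ is one-sided.*

**Proof:** Suppose that $(i,j)$ crosses disjoint members $S,T\in\mathcal C'$, with $i\in S$ and $j\in T$. Then $(i,j)\notin M$. So $M$ contains a link $(i,j')$ with $j'\ge j$, or a link $(i',j)$ with $i'\le i$.

In the first case, $S$ is not crossed by $(i,j')$, so it contains $j'$. Being an interval, it also contains $j$. In the second case, $T$ contains $i$ by the same argument. Both cases contradict the disjointness of $S$ and $T$. □

**Lemma 5.5** *The family $\mathcal L$ is laminar, and every cover of $\mathcal L$ covers $\mathcal C'$.*

**Proof:** Suppose that $S,T\in\mathcal L$ overlap. By Lemma 5.2, the sets $S\cap T$ and $S\setminus T$ belong to $\mathcal C$. A link that crosses either of them crosses $S$ or $T$, so both belong to $\mathcal C'$. Their disjoint union is $S$, which contradicts $S\in\mathcal L$. Hence $\mathcal L$ is laminar.

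Let $F$ cover $\mathcal L$. We show by induction on $|S|$ that $F$ crosses every $S\in\mathcal C'$. This is immediate for $S\in\mathcal L$. Otherwise, $S$ is the disjoint union of two sets $S_1,S_2\in\mathcal C'$, and by induction some link of $F$ crosses $S_1$. By Lemma 5.4, that link has no end in $S_2$. So it crosses $S$. □

**Proof of Theorem 5.1 for even $k$:** By Lemmas 5.4 and 5.5, the family $\mathcal L$ is laminar and one-sided, so Theorem 3.2 applies in Step 4. Since $\mathcal L\subseteq\mathcal C$, a negative report is correct.

Otherwise, $F'$ covers $\mathcal C'$ by Lemma 5.5, and $M$ covers the rest of $\mathcal C$. Each vertex is the left end of at most one link of $M$ and the right end of at most one. Hence $F'\cup M$ obeys $b+2$. □

## 6 Conclusions

Unless P = NP, the best additive degree error achievable in polynomial time is exactly one for tree augmentation, for laminar covering, and for raising an odd edge-connectivity by one. For even $k\ge2$ it is one or two, and we have not determined which.

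The main question left open is whether degree $\Delta^*+1$ can be achieved for two-edge-connected spanning subgraphs of arbitrary graphs. Our argument needs a connected subgraph that is known to extend to a good solution, and Corollary 4.5 obtains one only by enumeration.

It would also be interesting to combine an error of one with a constant-factor guarantee on cost. Lemma 3.8 may replace the interior of a solution by quite different links, so this appears to need a further idea. Finally, the augmentation to two-vertex-connectivity suggested in [12] is not covered by our method, because the constraints at a cut vertex need not be laminar.
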